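# Subexponential Spectra and the Uniform Asymptotic Optimality of Kriging in Transformed Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

Skewed spatial data are often modeled as a nonlinear transformation of a stationary Gaussian random field. Hirano and Yajima (2013) showed that, for a Matérn covariance and a smooth transformation, the best linear unbiased predictor (BLUP) is asymptotically as accurate as the conditional mean given the underlying Gaussian values. In this paper we determine which covariances have this property uniformly over dense designs and linear functionals. For any non-affine transformation whose normalized Hermite coefficients decay geometrically, such as the exponential one, the property holds if and only if the spectral measure is subexponential. On the torus we assume only that the spectral masses are positive. In $\mathbb R^d$ we require the property on every compact domain and assume that the reproducing kernel Hilbert space is locally a generalized Sobolev space. For ordinary Sobolev spaces and smooth non-affine transformations we also treat a single site and a single sequence of observations: the BLUP is asymptotically optimal if and only if the screening effect holds. Consequently kriging of a lognormal field is not uniformly asymptotically optimal under the three-dimensional spherical model or the separable exponential model. The same is shown for real analytic covariances with a spectral density.

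Key words: Covariance tapering, Determinantal point process, Kriging, Screening effect, Subexponential distribution, Transformed random field

## 1 Introduction

Kriging uses only the mean and the covariance function of a random field. It is the optimal predictor in the mean squared error (MSE) sense for Gaussian fields, but it is routinely applied to ore grades, rainfall and concentrations, which are far from Gaussian. A standard model for such data is $Z(s)=T(Y(s))$ with $Y$ Gaussian. It is then important to know whether a nonlinear predictor retains an advantage over kriging when the observations become dense.

Hirano and Yajima (2013) proved that it does not if $Y$ has a Matérn covariance and $T$ is smooth, and that the tapered predictor of Furrer et al. (2006) shares this property. Bevilacqua and Araya (2026) extended the optimality of the BLUP to several latent fields, to rougher transformations, and to spectral densities asymptotic to $c|\lambda|^{-2\nu-d}$. Their counterexamples concern a transformation that is too rough and a process outside the transformed Gaussian class. Both papers give sufficient conditions, for a power-law spectrum and one prediction site. Necessary and sufficient conditions are known for a different comparison, between two *linear* predictors based on different covariances. They were found by Kirchner and Bolin (2022) for the uniform criterion of Stein (1990), with arbitrary linear functionals allowed as observations.

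In this paper we give a necessary and sufficient condition for the comparison between linear and nonlinear prediction from point observations. The starting point is Lemma B.3 of Hirano and Yajima (2013), which says that the $j$-th convolution power of the Matérn spectral density $f$ is asymptotic to $jf$. In probability theory this behavior is called subexponentiality: a large sum is produced by one large summand (Chover et al. 1973; Asmussen et al. 2003). We show that, under a regularity condition on the covariance and for smooth non-affine $T$, it is exactly what uniform optimality of kriging requires. In particular, the answer is the same for all such $T$. For covariances of Sobolev type we further show that optimality along a given sequence of sites is equivalent to the screening effect in the sense of Stein (2002, 2011).

The main difficulty is necessity, since kriging errors at scattered sites have no usable closed form. We first show that, if the BLUP is optimal, then kriging almost commutes with multiplication by $e^{i\eta's}$. We then test this relation on a determinantal random design, for which the *average* kriging operator is exactly a resolvent of the covariance operator. This averaging identity is a form of Fredholm's resolvent formula. We learned of its use from kernel approximation (Dereziński et al. 2020; Fanuel et al. 2020; see also Belhadji et al. 2020).

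Section 2 describes the prediction problem. Section 3 states the results, and Section 4 applies them to specific covariances. Section 5 contains a conclusion and open questions. The proofs are given in Appendices A–D.

## 2 Spatial prediction in transformed random fields

We treat two cases together. In the *Euclidean case* the sites lie in $\mathbb R^d$ and the frequencies in $\Gamma=\mathbb R^d$. In the *periodic case* the sites lie in the torus $(\mathbb R/2\pi\mathbb Z)^d$, whose volume is normalized to one, and $\Gamma=\mathbb Z^d$. Put $e_\lambda(s)=e^{i\lambda's}$.

Let $Y$ be a real stationary Gaussian field with mean zero, variance one and covariance function $C_Y=\int e_\lambda F(d\lambda)$. We observe $Z(s)=T(Y(s))$, where $T=\sum_{j\ge0}\alpha_jH_j$ is the Hermite expansion. Put $a_j=\alpha_j^2j!$. The covariance function and the spectral measure of $Z$ are
$$C_Z=\sum_{j\ge1}a_jC_Y^j,\qquad F_Z=\sum_{j\ge1}a_jF^{*j}.$$
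Throughout the paper we assume
$$m:=\sum_{j\ge1}ja_j<\infty,\qquad a_j>0\ \text{ for some } j\ge2. \tag{1}$$
Thus $m=E[T'(Y(s))^2]$ is finite and $T$ is not affine. The mean and the covariance function of $Z$ are known.

Let $D$ be compact. A design is a finite set $X\subset D$, and its mesh is $h(X)=\sup_{s\in D}\operatorname{dist}(s,X)$. The quantity to be predicted is $Z(\mu)=\int Z\,d\mu$, where $\mu$ is a finite signed measure on $D$. This covers point values, block averages and contrasts. Let $L_X(\mu)$ be the MSE of the BLUP based on $\{Z(s),s\in X\}$, and let
$$M_X(\mu)=E\big[Z(\mu)-E\{Z(\mu)\mid Y(s),s\in X\}\big]^2\le L_X(\mu).$$
This is the benchmark of Hirano and Yajima (2013). If $T$ is one-to-one, it is the smallest MSE among all predictors based on the data. Their result on the BLUP is as follows.

**Theorem 1 (Hirano and Yajima (2013))** Let $C_Y$ be a Matérn covariance on $\mathbb R^d$ with smoothness $\nu$, and let $\sum_j a_jj^{2\nu+d+1}<\infty$. Let $s_1,s_2,\dots$ be a bounded sequence of distinct sites which differ from $s_0$ and accumulate at $s_0$, and put $X_n=\{s_1,\dots,s_n\}$. Then
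$$L_{X_n}(\delta_{s_0})/M_{X_n}(\delta_{s_0})\to1. \tag{2}$$

We call the BLUP *uniformly asymptotically optimal on $D$* if for every $\epsilon>0$ there is $h>0$ such that
$$L_X(\mu)\le(1+\epsilon)M_X(\mu)\quad\text{for all }\mu\text{ and all designs with }h(X)\le h .$$
Taking $D$ to be the closure of $\{s_i\}$ shows that this property on every compact set implies (2) for every such sequence.

## 3 Characterization of the asymptotic optimality

### 3.1 Subexponential spectral measures

Put $\Delta_0=[0,1)^d$ and $\bar f(\lambda)=F(\lambda+\Delta_0)$ for $\lambda\in\Gamma$. For a bounded rectangle $\Delta$, let $\operatorname{vol}(\Delta)$ be its volume in the Euclidean case and its number of lattice points in the periodic case. We say that a finite measure $G$ on $\Gamma$ has *tail constant* $c$ if $\bar f(\lambda)>0$ for large $|\lambda|$ and, for every bounded rectangle $\Delta$,
$$G(\lambda+\Delta)/\bar f(\lambda)\to c\operatorname{vol}(\Delta)\quad\text{as }|\lambda|\to\infty .$$
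We call $F$ *long-tailed* if $F$ has tail constant 1. We call it *subexponential* if in addition $F*F$ has tail constant 2. This is the $d$-dimensional form of the local subexponentiality of Asmussen et al. (2003).

If $F$ has a positive density or mass function $f$, it suffices that
$$\frac{f(\lambda+\eta)}{f(\lambda)}\to1\ \text{ locally uniformly in }\eta,\qquad \frac{f*f(\lambda)}{f(\lambda)}\to2 . \tag{3}$$
In the periodic case (3) is equivalent to subexponentiality.

### 3.2 A regularity condition

For a finite complex measure $\mu$ on the sites and a finite measure $G$ on $\Gamma$, write
$$\hat\mu(\lambda)=\int e_{-\lambda}\,d\mu,\qquad \|\mu\|_G^2=\int|\hat\mu|^2dG,\qquad \|\mu\|=\|\mu\|_F .$$
Thus $\|\mu\|^2=E|Y(\mu)|^2$.

**Condition (R).** In the periodic case, $f(\lambda)=F(\{\lambda\})>0$ for all $\lambda$, and we put $w=f$. In the Euclidean case, there are a positive integrable function $w$ and constants $A\ge1$ and $0<\beta<1$ such that
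$$w(\lambda+\eta)\le A\exp(A|\eta|^\beta)\,w(\lambda)\quad\text{for all }\lambda,\eta, \tag{4}$$
and for every compact $D$ there are $c_D,C_D>0$ such that
$$c_D\int|\hat\mu|^2w\,d\lambda\le\|\mu\|^2\le C_D\int|\hat\mu|^2w\,d\lambda\quad\text{for all }\mu\text{ on }D. \tag{5}$$

On the torus, (R) only says that no nonzero functional has zero variance. In $\mathbb R^d$ it holds whenever $F$ has a density comparable to a function satisfying (4). It also allows some densities with zeros. We say that $C_Y$ is of *Sobolev type $\nu$* if (R) holds with $w(\lambda)=(1+|\lambda|^2)^{-\nu-d/2}$.

### 3.3 Main results

**Theorem 2** Assume (1) and (R). The following statements are equivalent.

(a) The BLUP is uniformly asymptotically optimal on every compact set.

(b) The BLUP is uniformly asymptotically optimal on every cube (Euclidean case) or on the whole torus (periodic case).

(c) $F$ is subexponential and $F_Z$ has tail constant $m$.

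If moreover
$$\sum_j a_jq^j<\infty\quad\text{for some }q>1, \tag{6}$$
then each of these statements is equivalent to the subexponentiality of $F$ alone.

Condition (6) holds for polynomials and for $T(x)=e^{\sigma x}$. The following corollary is immediate.

**Corollary 1** Assume (R). If (a) holds for one transformation satisfying (1), then it holds for every transformation satisfying (6).

The tapered BLUP is the kriging predictor computed from $C_ZC_\theta$, where $C_\theta$ is a continuous correlation function, in practice with small support. It is optimal whenever the BLUP is, provided that the taper has a lighter spectral tail than the field.

**Corollary 2** Assume (1), (R) and (c), and let the spectral measure of $C_\theta$ have tail constant 0. Then on every compact set, both the true MSE of the tapered BLUP and the MSE presumed under $C_ZC_\theta$ equal $(1+o(1))M_X(\mu)$ as $h(X)\to0$, uniformly in $\mu$.

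The necessity in Theorem 2 refers to all designs and all functionals. The next theorem characterizes (2) itself. For sites as in Theorem 1, let $\sigma_n^2$ be the kriging variance of $Y(s_0)$ given $X_n$. Let $\sigma_{n,\delta}^2$ be the kriging variance given only the sites of $X_n$ within distance $\delta$ of $s_0$.

**Theorem 3** In the Euclidean case, let $C_Y$ be of Sobolev type $\nu$, and assume (1) and $\sum_ja_jj^{2\nu+d+1}<\infty$. For any sequence of sites as in Theorem 1, (2) holds if and only if the screening effect holds, that is,
$$\sigma_{n,\delta}^2/\sigma_n^2\to1\quad\text{for every }\delta>0 .$$

In the Euclidean case, (R) excludes real analytic covariances such as $e^{-|h|^2}$ and $(1+|h|^2)^{-\gamma}$. For these we have a direct negative result.

**Theorem 4** In the Euclidean case, assume (1). Suppose that $F$ has a density and that $\int e^{\gamma|\lambda|}F(d\lambda)<\infty$ for some $\gamma>0$. Let $D$ be a cube with center $s_0$. Then
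$$\limsup_{h(X)\to0,\ s_0\notin X}L_X(\delta_{s_0})/M_X(\delta_{s_0})>1 .$$

**Remark 1.** Hirano and Yajima (2013, proof of Lemma C.2) and Bevilacqua and Araya (2026, Proposition 4) show that the ratio of the spectral densities of $Z$ and $Y$ tends to $m$. By Lemma B.3(i) below, (c) therefore holds in their settings, and Theorem 2 makes their conclusions uniform.

**Remark 2.** The proofs use $T$ only through the numbers $a_j$. They apply unchanged to a function of several independent copies of $Y$, the model of Bevilacqua and Araya (2026), with $a_j$ the variance of the Hermite component of total degree $j$. If $T$ is not one-to-one, the positive results hold a fortiori for the conditional mean given the observed $Z$, whereas the negative results refer to $M_X$.

## 4 Examples

**EXAMPLE 1 (Models for which kriging is optimal).** Let $F$ have a density $f$ which satisfies (4), the first relation in (3), and $\min\{f(\eta),f(\lambda-\eta)\}\le Cf(\lambda)$. Then
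$$f(\eta)f(\lambda-\eta)\le Cf(\lambda)\{f(\eta)+f(\lambda-\eta)\},$$
so $F$ is subexponential by criterion (B.4) below. Besides the Matérn class, this covers the space-time densities
$$f(\lambda_1,\lambda_2)\propto\{(1+|\lambda_1|^2)^{\gamma_1}+(1+|\lambda_2|^2)^{\gamma_2}\}^{-\nu}$$
of Stein (2005), whose smoothness differs between space and time.

The density $f\propto\exp(-|\lambda|^\beta)$ with $0<\beta<1$ also satisfies (4) and is subexponential, because $x^\beta+y^\beta-(x+y)^\beta\ge(2-2^\beta)x^\beta$ for $0\le x\le y$. Hence kriging can be optimal for infinitely differentiable fields.

**EXAMPLE 2 (The spherical and triangular models).** The spherical covariance with range one in $\mathbb R^3$ has
$$f(\lambda)=c|\lambda|^{-4}\{\cos^2(|\lambda|/2)+O(|\lambda|^{-1})\}.$$
The triangular covariance $(1-|h|)_+$ in $\mathbb R$ has $f(\lambda)=(1-\cos\lambda)/(\pi\lambda^2)$. Neither is long-tailed.

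Both are of Sobolev type $1/2$. The upper bound in (5) is clear. For small $c>0$, the set $S=\{f\ge cw\}$ occupies a fixed positive fraction of every cube of some fixed size. For such a set, the Logvinenko–Sereda theorem (see Kovrijkine 2001) gives $\int|\varphi|^2\le C\int_S|\varphi|^2$ for all $\varphi\in L^2$ whose Fourier transform is supported in a given compact set. Apply it to $\varphi=\hat a(\cdot-\zeta)\hat\mu$, where $a$ is a test function as in Appendix B, and integrate against $w(\zeta)d\zeta$. This gives the lower bound in (5). By Theorem 2, uniform optimality fails on some cube for every $T$ satisfying (1).

For the triangular model it fails even at one site. We use the configuration of Stein and Handcock (1989). Write $Y(s)=\mathcal W(s+1)-\mathcal W(s)$ with a Brownian motion $\mathcal W$. Take $s_0=0$ and the sites $1$, $2^{-k}$, $1+2^{-k}$ for $2\le k\le n$, and put $\epsilon=2^{-n}$. The error $Y(0)-Y(\epsilon)+\{Y(1)-Y(1+\epsilon)\}/2$ has variance $3\epsilon/2$. On the other hand,
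$$U=Y(0)-Y(\epsilon)+2\epsilon\{\mathcal W(1)-\mathcal W(1/2)\}$$
is uncorrelated with the observations in $(0,1/4]$. The kriging variance given those observations is therefore at least $\operatorname{cov}(U,Y(0))^2/\operatorname{var}U=2\epsilon/(1+\epsilon)$. Screening fails, so (2) fails for every $T$ allowed in Theorem 3.

**EXAMPLE 3 (The separable exponential model).** Let $C_Y(h)=\exp(-|h_1|-\dots-|h_d|)$ with $d\ge2$. The density $f\propto\prod_i(1+\lambda_i^2)^{-1}$ satisfies (4) and is not long-tailed, so uniform optimality fails.

The loss can be bounded explicitly. Take $s_0=0$ and $X_n=\bigcup_{k\le n}\{-2^{-k},0,2^{-k}\}^d\setminus\{0\}$, and put $\epsilon=2^{-n}$. On a product grid, the precision matrix of $C_Y^j$ is a Kronecker product of tridiagonal matrices. Hence kriging under $C_Y^j$ uses only the innermost $3^d-1$ sites and has variance $\tanh^d(j\epsilon)$. It follows that $L_{X_n}\ge\sum_ja_j\tanh^d(j\epsilon)$, while $M_{X_n}\le m\tanh^d\epsilon$ by Lemma A.1. Thus
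$$\liminf_n L_{X_n}(\delta_0)/M_{X_n}(\delta_0)\ge\sum_ja_jj^d\Big/\sum_ja_jj>1 .$$
For $Z=e^{\sigma Y}$ and $d=2$ this bound is $1+\sigma^2$. Screening is exact along these designs, so it does not imply optimality outside the Sobolev class.

**EXAMPLE 4 (A long tail is not enough).** In $\mathbb R$ let
$$f(\lambda)\propto(1+\lambda^2)^{-1}\{(1+\lambda^2)^{-1/2}+\sin^2\log(1+\lambda^2)\}^2 .$$
Since $|(\log f)'|\le C(1+|\lambda|)^{-1/2}$, this density is long-tailed and satisfies (4) with $\beta=1/2$. Integration over $[\lambda/3,2\lambda/3]$ gives $f*f(\lambda)\ge c\lambda^{-3}$ for large $\lambda$. But $f(\lambda)\le C\lambda^{-4}$ at the zeros of the sine. Hence $F$ is not subexponential, and uniform optimality fails.

## 5 Conclusion and future studies

Under (R), kriging of a smoothly transformed Gaussian field is uniformly asymptotically optimal exactly when the spectrum is subexponential. In that case a high frequency of $Z$ comes from a single high frequency of $Y$, modulated by a slowly varying amplitude which does not affect the kriging weights. Otherwise either the modulation changes the weights or several high frequencies interact, and a nonlinear predictor can exploit this.

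Several questions remain. Our Euclidean results do not cover covariances that neither satisfy (R) nor fall under Theorem 4. We have not treated $m=\infty$, which includes indicator transformations. The size of the loss for the spherical model is also unknown. Finally, the arguments of Lemmas A.2 and C.1 do not depend essentially on stationarity, so they may be useful for fields on the sphere and for nonstationary models.

## Appendix A: Properties of the prediction errors

The forms $L_X$ and $M_X$ have real symmetric kernels. We extend them to complex $\mu$ as Hermitian forms, which preserves inequalities between them. Under (R), or if $F$ has a density, $\|\cdot\|$ and $\|\cdot\|_{F_Z}$ are norms on the measures on $D$.

Let $\mathcal V$ be the closure in $L^2(F)$ of $\{\hat\mu:\mu\text{ on }D\}$. Let $\Pi=\Pi_X$ be the orthogonal projection of $L^2(F)$ onto the span of $\{\hat\delta_s:s\in X\}$. Since $C_Y$ is continuous,
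$$\Pi_Xb\to b\quad\text{as }h(X)\to0,\quad\text{for every }b\in\mathcal V. \tag{A.1}$$

Among the measures that differ from $\mu$ by a measure on $X$, let $r_X\mu$ minimize $\|\cdot\|$ and let $r_X^Z\mu$ minimize $\|\cdot\|_{F_Z}$. These are the kriging residuals for $Y$ and for $Z$. We have $\widehat{r_X\mu}=(I-\Pi)\hat\mu$ and $L_X(\mu)=\|r^Z_X\mu\|_{F_Z}^2$.

For a continuous function $u$ on $D$ put
$$(\mu,u)=\int\bar u\,d\mu,\qquad \|u\|_*=\sup\{|(\mu,u)|:\|\mu\|\le1\}.$$
The space $\mathcal H=\{u:\|u\|_*<\infty\}$ is the reproducing kernel Hilbert space on $D$. It consists of the functions $\int e_\lambda b(\lambda)F(d\lambda)$ with $b\in\mathcal V$, and it is closed under conjugation.

Finally put $\hat\mu_j(\lambda_1,\dots,\lambda_j)=\hat\mu(\lambda_1+\dots+\lambda_j)$, regarded as an element of $L^2(F^{\otimes j})$. Its norm equals $\|\mu\|_{F^{*j}}$. We shall use the symmetric measures
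$$N=\sum_jja_jF^{*(j-1)},\qquad N_0=\sum_ja_jF^{*(j-1)} .$$
The mass of $N$ is $m$, and $F_Z=F*N_0$.

**Lemma A.1.** *We have*
$$M_X(\mu)=\sum_ja_j\|(I-\Pi^{\otimes j})\hat\mu_j\|^2\le\int\|r_X(e_\eta\mu)\|^2N(d\eta).$$

*Proof.* Let $\hat Y(s)$ be the kriging predictor of $Y(s)$, and let $v^2$ be its variance. The conditional mean of $H_j(Y(s))$ is $v^jH_j(\hat Y(s)/v)$; see equation (6) of Hirano and Yajima (2013). These variables are uncorrelated for different $j$. For equal $j$, their covariance at $s$ and $t$ is $j!\langle\Pi\hat\delta_s,\Pi\hat\delta_t\rangle^j$. Since $\hat\mu_j=\int\hat\delta_s^{\otimes j}\mu(ds)$, the equality follows.

Let $\Pi_i$ denote $\Pi$ acting on the $i$-th variable. These projections commute, so $I-\Pi^{\otimes j}\le\sum_i(I-\Pi_i)$. Moreover $\|(I-\Pi_i)\hat\mu_j\|^2=\int\|r_X(e_\eta\mu)\|^2F^{*(j-1)}(d\eta)$. This gives the inequality. □

**Lemma A.2.** *Fix $j\ge2$ with $a_j>0$, and let $\psi$ be a product of $j-1$ elements of $\mathcal H$. There are a constant $C_\psi$ and a function $\epsilon_\psi(h)$, tending to 0 as $h\to0$, such that for all $X$ and $\mu$*
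$$\|\psi\,r_X^Z\mu-r_X(\psi\mu)\|\le C_\psi\{L_X(\mu)-M_X(\mu)\}^{1/2}+\epsilon_\psi(h(X))\,L_X(\mu)^{1/2}.$$

*Proof.* Put $\rho=r_X^Z\mu$. The measures $\rho-\mu$ and $\psi\rho-\psi\mu$ are carried by $X$. Hence $M_X(\rho)=M_X(\mu)$ and $r_X(\psi\rho)=r_X(\psi\mu)$, and the left side of the assertion equals $\|\Pi\widehat{\psi\rho}\|$. Since $L_X(\mu)=\sum_ia_i\|\hat\rho_i\|^2$, Lemma A.1 gives
$$a_j\|\hat\rho_j\|^2\le L_X(\mu),\qquad a_j\|\Pi^{\otimes j}\hat\rho_j\|^2\le L_X(\mu)-M_X(\mu).$$
Write $\bar\psi=\int e_{\lambda_2+\dots+\lambda_j}\,b\,dF^{\otimes(j-1)}$ with $b\in\mathcal V^{\otimes(j-1)}$. Then
$$\widehat{\psi\rho}(\lambda_1)=\int\hat\rho_j(\lambda_1,\dots,\lambda_j)\,\overline{b(\lambda_2,\dots,\lambda_j)}\,dF^{\otimes(j-1)} .$$
Splitting $b$ into $\Pi^{\otimes(j-1)}b$ and the remainder, we obtain
$$\|\Pi\widehat{\psi\rho}\|\le\|b\|\,\|\Pi^{\otimes j}\hat\rho_j\|+\|b-\Pi^{\otimes(j-1)}b\|\,\|\hat\rho_j\| .$$
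The assertion follows from (A.1). □

## Appendix B: Properties of $F$ and $F_Z$

We assume (R) in this appendix and the next. In the Euclidean case, a *test function* is a smooth compactly supported $a\ne0$ such that $\hat a(\lambda)=O(e^{-p|\lambda|^\beta})$ for every $p$. Since $\beta<1$, there are even nonnegative test functions with arbitrarily small support (Hörmander 1990, Theorem 1.3.5). Convolving one with the indicator of a ball gives an even test function equal to 1 on any given compact set. Constants may depend on $D$ and $a$, but not on $\lambda$, $\mu$ or $X$.

**Lemma B.1.** *In both cases $\|e_\lambda\|_*\le Cw(\lambda)^{-1/2}$. In the Euclidean case the following also hold for every test function $a$.*

*(i) $\|ae_\lambda\,ds\|^2\asymp w(\lambda)$, and $\bar f\le Cw$.*

*(ii) If $G(\omega+\Delta_0)\le\kappa w(\omega)$ for all $\omega$, then $\|\mu\|_G^2\le C\kappa\|\mu\|^2$ for all $\mu$ on $D$.*

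*(iii) If $G(\omega+\Delta_0)\le\kappa\exp(A|\omega-\lambda|^\beta)$ for all $\omega$, then $z=\int e_\omega\hat a(\omega-\lambda)G(d\omega)$ satisfies $\sup|z|\le C\kappa$ and $\|z\|_*\le C\kappa w(\lambda)^{-1/2}$.*

*Proof.* In the periodic case $f(\lambda)|\hat\mu(\lambda)|^2\le\|\mu\|^2$. In the Euclidean case, take an even real test function $\chi$ equal to 1 on $D\cup(D-D)$, and put $k=(2\pi)^{-d}\hat\chi$. Then $\hat\mu=k*\hat\mu$. By the Cauchy–Schwarz inequality, (4) and (5),
$$|\hat\mu(\lambda)|^2\le\int|\hat\mu|^2w\,d\omega\int\frac{k(\lambda-\omega)^2}{w(\omega)}d\omega\le\frac{C\|\mu\|^2}{w(\lambda)} .$$
The first part of (i) follows from (4) and (5). The second follows by choosing $a$ with $|\hat a|\ge1$ on $\Delta_0$.

Since $|\hat\mu|^2$ is the transform of a measure on $D-D$, it equals $k*|\hat\mu|^2$. Therefore
$$\int|\hat\mu|^2dG=\int|\hat\mu|^2\,(k*G)\,d\lambda . \tag{B.1}$$
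Summation over unit cubes gives $|k*G|\le C\kappa w$, which proves (ii). The same summation proves (iii), because $\|e_\omega\|_*\le C\exp(A|\omega-\lambda|^\beta)w(\lambda)^{-1/2}$. □

Call a sequence of measures $\rho_n$ on $D$ *escaping* if $\|\rho_n\|$ is bounded and $\hat\rho_n\to0$ pointwise. By Lemma B.1, the functions $\hat\rho_n$ are then uniformly bounded on bounded sets.

If $h(X_n)\to0$, every bounded sequence of residuals $\rho_n=r_{X_n}\mu_n$ is escaping. Indeed, $\hat\rho_n\to0$ weakly in $\mathcal V$ by (A.1), and $\hat\rho_n(\lambda)=(\rho_n,e_\lambda)$ with $e_\lambda\in\mathcal H$.

**Lemma B.2.** *Let $F$ be long-tailed, let $G$ have tail constant $c$, and let $\rho_n$ be escaping. Then $\|\rho_n\|_G^2-c\|\rho_n\|^2\to0$. In particular, $\|e_\eta\rho_n\|^2-\|\rho_n\|^2\to0$ for every $\eta\in\Gamma$.*

*Proof.* Consider the Euclidean case. Since $\bar f\le Cw$, we have $(G+cF)(\lambda+\Delta_0)\le Cw(\lambda)$, and $(G-cF)(\lambda+\Delta)=o(w(\lambda))$ for every rectangle $\Delta$. Approximate $k$ by step functions on a large cube, and bound the contribution from outside the cube by (4). This shows that the bounded function $k*(G-cF)$ is $o(w)$ at infinity. By (B.1) and (5), for each $\epsilon>0$ there are $B$ and $C$ such that
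$$\big|\|\rho_n\|_G^2-c\|\rho_n\|^2\big|\le\epsilon\|\rho_n\|^2+C\int_{|\lambda|\le B}|\hat\rho_n|^2d\lambda .$$
In the periodic case this inequality, with a finite sum as its last term, is immediate. The last term tends to zero. The second assertion follows because each translate of $F$ has tail constant 1. □

We also note that
$$\|e_\eta\mu\|\le C_B\|\mu\|\quad\text{for }|\eta|\le B. \tag{B.2}$$
This follows from (R) in the Euclidean case. In the periodic case it holds when $F$ is long-tailed.

The remaining arguments of this appendix are standard for subexponential distributions on the line (Asmussen et al. 2003). We include them because we need them in $d$ dimensions.

Write $G=G_B+G^B$, where $G_B$ is the restriction of $G$ to $\{|\lambda|\le B\}$, and put $p_B=F_B(\Gamma)$. If $G$ has tail constant $c$ and $G'$ has bounded support, then $G*G'$ has tail constant $cG'(\Gamma)$, by bounded convergence. Hence, if $G$ and $G'$ have tail constants $c$ and $c'$,
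$$G*G'-G^B*G'^B\ \text{ has tail constant }\ cG'_B(\Gamma)+c'G_B(\Gamma). \tag{B.3}$$
Every rectangle is covered by finitely many translates of $\Delta_0$. Therefore a long-tailed $F$ is subexponential if and only if
$$\lim_{B\to\infty}\limsup_{|\lambda|\to\infty}\frac{F^B*F^B(\lambda+\Delta_0)}{\bar f(\lambda)}=0 . \tag{B.4}$$

**Lemma B.3.** *Let $F$ be long-tailed.*

*(i) For every rectangle $\Delta$, $\liminf F_Z(\lambda+\Delta)/\bar f(\lambda)\ge m\operatorname{vol}(\Delta)$. If $F_Z$ has tail constant $m$, then $F$ is subexponential.*

*(ii) If $F$ is subexponential and $G,G'$ have tail constants $c,c'$, then $G*G'$ has tail constant $cG'(\Gamma)+c'G(\Gamma)$.*

*(iii) If $F$ is subexponential and (6) holds, then $F_Z$ has tail constant $m$.*

*Proof.* (i) Expand $(F_B+F^B)^{*j}$. The terms with exactly one factor $F^B$ have total tail constant $jp_B^{j-1}$. Letting $B\to\infty$ and using Fatou's lemma gives the first claim.

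If $F_Z$ has tail constant $m$, these lower bounds force $F^{*j}$ to have tail constant $j$ whenever $a_j>0$. Take such a $j\ge2$. Fix $B_0$ with $p_{B_0}>0$ and a rectangle $\Delta$ containing $\Delta_0+\{|\lambda|\le jB_0\}$. The expansion also contains the term $F^B*F^B*F_B^{*(j-2)}$. Hence for $B\ge B_0$
$$p_{B_0}^{j-2}\limsup_{|\lambda|\to\infty}\frac{F^B*F^B(\lambda+\Delta_0)}{\bar f(\lambda)}\le j(1-p_B^{j-1})\operatorname{vol}(\Delta),$$
and (B.4) follows.

(ii) Put $B'=B-2\sqrt d$. For large $B$ and all $\omega$ we have $G^B(\omega+\Delta_0)\le CF^{B'}(\omega+\Delta_0)$, with $C$ independent of $B$. The same holds for $G'$. Applying these bounds in turn gives
$$G^B*G'^B(\lambda+\Delta_0)\le C^2F^{B'}*F^{B'}(\lambda+\Delta_0).$$
Now use (B.3) and (B.4).

(iii) By (ii), $F^{*j}$ has tail constant $j$. To sum over $j$ we prove Kesten's bound. Fix $\epsilon>0$. Choose $B$ so large that $1-p_{B'}<\epsilon$ and that $\bar f$ is bounded away from zero on bounded subsets of $\{|\lambda|\ge B\}$. In the Euclidean case the latter is possible by compactness, since $F(\lambda+[1/3,2/3]^d)>0$ for large $|\lambda|$. Put
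$$U_j=\sup_{|\lambda|\ge B}F^{*j}(\lambda+\Delta_0)/\bar f(\lambda).$$
Splitting $\int F^{*j}(\lambda-\eta+\Delta_0)F(d\eta)$ according to whether $|\lambda-\eta|<B$ gives
$$F^{*(j+1)}(\lambda+\Delta_0)\le F\{\eta:|\lambda-\eta|<B\}+U_j\,F^{B'}*F(\lambda+\Delta_0).$$
By (ii), $F^{B'}*F$ has tail constant $2-p_{B'}<1+\epsilon$. So the right side is at most $\{C+(1+\epsilon)U_j\}\bar f(\lambda)$ for $|\lambda|\ge B_1$, where $C$ and $B_1$ do not depend on $j$. For $B\le|\lambda|\le B_1$ the left side is at most $1\le C\bar f(\lambda)$. Thus $U_{j+1}\le C+(1+\epsilon)U_j$, and $U_j=O((1+\epsilon)^j)$. Dominated convergence completes the proof. □

## Appendix C: Proofs of Theorem 2 and Corollary 2

We first prepare two lemmas on random designs. In them $D$ is a cube or the whole torus. A function $v\in L^2(D)$ is identified with the measure $v\,ds$, and $\langle\cdot,\cdot\rangle_2$ and $\|\cdot\|_2$ refer to $L^2(D)$. Let $K$ be the operator on $L^2(D)$ with kernel $C_Y(s-t)$. It is positive and of trace class, and it is injective by (R).

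For $\tau>0$ put $W_\tau=\tau(K+\tau)^{-1}$. Let $X_\tau$ be the random design whose law on configurations of $n$ points, $n\ge0$, is
$$\frac{\tau^{-n}\det[C_Y(s_i-s_l)]_{i,l\le n}}{n!\,\det(I+K/\tau)}\,ds_1\cdots ds_n .$$
It is the determinantal point process with kernel $K(K+\tau)^{-1}$ (Macchi 1975).

**Lemma C.1.** *For $X=X_\tau$, $v\in L^2(D)$ and $u\in\mathcal H$,*
$$E\|r_Xv\|^2\le\tau\|v\|_2^2,\qquad E(r_Xv,u)=\langle W_\tau v,u\rangle_2 .$$
*Moreover $h(X_\tau)\to0$ in probability as $\tau\to0$.*

*Proof.* Let $R_X(s,t)$ be the conditional covariance of $Y$ given its values on $X=\{s_1,\dots,s_n\}$. By the Schur complement formula, $R_X(s,t)\det[C_Y(s_i-s_l)]$ is the covariance determinant with rows indexed by $(s,s_1,\dots,s_n)$ and columns by $(t,s_1,\dots,s_n)$. Thus $ER_X(s,t)$ is Fredholm's first minor divided by the Fredholm determinant. By Fredholm's formula (see Smithies 1958), this is the kernel of $K(I+K/\tau)^{-1}=KW_\tau$.

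Hence $E\|r_Xv\|^2=\langle KW_\tau v,v\rangle_2\le\tau\|v\|_2^2$. Also, for $v'\in L^2(D)$,
$$E(r_Xv,Kv')=E\langle R_Xv,v'\rangle_2=\langle W_\tau v,Kv'\rangle_2 .$$
The functions $Kv'$ are dense in $\mathcal H$, and $\sup|u|\le\|u\|_*$. So the identity extends to every $u\in\mathcal H$.

Let $S\subset D$ be nonempty and relatively open. The number of points of $X_\tau$ in $S$ has mean $\operatorname{tr}\{1_SK(K+\tau)^{-1}1_S\}$. As for any determinantal process with a Hermitian kernel, its variance is at most its mean. The mean tends to infinity as $\tau\to0$, because $K(K+\tau)^{-1}$ increases strongly to $I$. Chebyshev's inequality and a finite cover of $D$ give the last claim. □

**Lemma C.2.** *Suppose that the BLUP is uniformly asymptotically optimal on $D$. Let $\tau_n\to0$ and $\|v_n\|_2=1$, and let $\tau_n\|u_n\|_*^2$ be bounded. Fix $\eta\in\Gamma$ and put $X=X_{\tau_n}$. Then*
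$$(e_\eta r_X^Zv_n,u_n)=\xi_n+o_P(1),$$
*where $E|\xi_n|^2$ is bounded and $E\xi_n=\langle W_{\tau_n}(e_\eta v_n),u_n\rangle_2$.*

*Proof.* Take $\xi_n=(r_X(e_\eta v_n),u_n)$. Lemma C.1 gives the claims about its moments. Since $e_\eta$ and $1$ belong to $\mathcal H$, Lemma A.2 applies with $\psi=e_\eta$. Together with optimality and $h(X)\to0$ in probability, it bounds the remainder by $o_P(1)M_X(v_n)^{1/2}\|u_n\|_*$. Finally $EM_X(v_n)\le m\tau_n$ by Lemmas A.1 and C.1. □

**Proof of Theorem 2**

Clearly (a) implies (b). The last assertion of the theorem follows from Lemma B.3(iii).

*Proof that (c) implies (a).* Both $L_X$ and $M_X$ are unchanged when $\mu$ is replaced by $r_X\mu$, and both vanish if $r_X\mu=0$. It therefore suffices to prove
$$L_{X_n}(\rho_n)\to m,\qquad M_{X_n}(\rho_n)\to m \tag{C.1}$$
whenever $h(X_n)\to0$, $\rho_n=r_{X_n}\rho_n$ and $\|\rho_n\|=1$. Such a sequence is escaping. By Lemma B.2,
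$$M_{X_n}(\rho_n)\le L_{X_n}(\rho_n)\le\|\rho_n\|_{F_Z}^2\to m .$$

For the lower bound fix $\eta$, and put $\rho_n'=r_{X_n}(e_\eta\rho_n)$. This sequence is escaping by (B.2). The measure $e_{-\eta}\rho_n'-\rho_n$ is carried by $X_n$. The minimality of $\rho_n$ and Lemma B.2 give
$$1\le\|e_{-\eta}\rho'_n\|^2=\|\rho_n'\|^2+o(1).$$
Since also $\|e_\eta\rho_n\|\to1$, we obtain
$$\|\Pi\widehat{e_\eta\rho_n}\|^2=\|e_\eta\rho_n\|^2-\|\rho_n'\|^2\to0 . \tag{C.2}$$

Fix $j$ with $a_j>0$ and $B$ with $p_B>0$. The functions $\Phi_n=(\hat\rho_n)_j$ are bounded in $L^2(F^{\otimes j})$, since $\|\rho_n\|_{F_Z}$ is bounded. Let $S_i=\{|\lambda_l|\le B\text{ for all }l\ne i\}$. Integrate first in $\lambda_i$, and use Lemma B.2, (C.2), (B.2) and bounded convergence. This yields
$$\|\Phi_n1_{S_i}\|^2\to p_B^{j-1},\qquad\|\Pi_i(\Phi_n1_{S_i})\|\to0 .$$
For $i\ne l$ the set $S_i\cap S_l$ is bounded, so $\|\Phi_n1_{S_i\cap S_l}\|\to0$. Hence $\Psi_n=\sum_i\Phi_n1_{S_i}$ satisfies
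$$\|\Psi_n\|^2\to jp_B^{j-1},\qquad\langle\Phi_n,\Psi_n\rangle\to jp_B^{j-1},\qquad\|\Pi^{\otimes j}\Psi_n\|\to0 .$$
The Cauchy–Schwarz inequality, applied to $\langle(I-\Pi^{\otimes j})\Phi_n,\Psi_n\rangle$, gives
$$\liminf_n\|(I-\Pi^{\otimes j})\Phi_n\|^2\ge jp_B^{j-1}.$$
Let $B\to\infty$. Lemma A.1 and Fatou's lemma give $\liminf M_{X_n}(\rho_n)\ge m$, which proves (C.1).

*Proof that (b) implies (c).* In the Euclidean case, let $a$ be any test function with $\|a\|_2=1$, and let $D$ be a cube containing its support. In the periodic case let $a=1$. Put
$$u_\lambda=ae_\lambda,\qquad f_a(\lambda)=\|u_\lambda\|^2=\langle Ku_\lambda,u_\lambda\rangle_2,\qquad g_a(\lambda)=\|u_\lambda\|^2_{F_Z}=\int f_a(\lambda+\eta)N_0(d\eta).$$
Then
$$f_a\asymp w,\qquad\|u_\lambda\|_*\le Cw(\lambda)^{-1/2},\qquad\|Ku_\lambda\|_2\le Cw(\lambda). \tag{C.3}$$
On the torus this is clear, because $Ku_\lambda=f(\lambda)u_\lambda$. In $\mathbb R^d$ it follows from Lemma B.1(i) and from Lemma B.1(iii), applied to Lebesgue measure and to $F$. Limits below are taken as $|\lambda|\to\infty$. Note that $w(\lambda)\to0$.

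*Step 1: for every $\eta$,*
$$f_a(\lambda+\eta)/f_a(\lambda)\to1. \tag{C.4}$$
We have the identity $(e_\eta r_X^Zu_\lambda,u_{\lambda+\eta})=(r_X^Zu_\lambda,u_\lambda)$. Apply Lemma C.2 to each side. The two resulting variables $\xi_n$ are bounded in mean square, and their difference tends to zero in probability. Hence the difference of their means tends to zero:
$$\langle W_\tau u_{\lambda+\eta},u_{\lambda+\eta}\rangle_2-\langle W_\tau u_\lambda,u_\lambda\rangle_2\to0 , \tag{C.5}$$
provided that $\tau=\tau(\lambda)=O(\min\{w(\lambda),w(\lambda+\eta)\})$.

In the periodic case $\langle W_\tau u_\lambda,u_\lambda\rangle_2=\tau/(\tau+f(\lambda))$. The choice $\tau=\min\{f(\lambda),f(\lambda+\eta)\}$ gives (C.4).

In the Euclidean case take $\tau=tw(\lambda)$ with $t$ fixed. Since $\tau(I-W_\tau)=K-K^2(K+\tau)^{-1}$, (C.3) gives
$$\Big|t\{1-\langle W_\tau u_\omega,u_\omega\rangle_2\}-\frac{f_a(\omega)}{w(\lambda)}\Big|\le\frac{\|Ku_\omega\|_2^2}{\tau w(\lambda)}\le\frac{C_\eta}t\qquad(\omega=\lambda,\ \lambda+\eta).$$
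By (C.5), $\limsup|f_a(\lambda+\eta)-f_a(\lambda)|/w(\lambda)\le2C_\eta/t$. Letting $t\to\infty$ proves (C.4).

*Step 2:*
$$\limsup g_a(\lambda)/f_a(\lambda)\le m. \tag{C.6}$$
Put $z_\lambda=g_a(\lambda)^{-1}\int e_\omega\hat u_\lambda(\omega)F_Z(d\omega)$. Then $g_a(\lambda)(\rho,z_\lambda)$ is the inner product of $\hat\rho$ and $\hat u_\lambda$ in $L^2(F_Z)$. Therefore
$$\langle u_\lambda,z_\lambda\rangle_2=1,\qquad(r_X^Zu_\lambda,z_\lambda)=L_X(u_\lambda)/g_a(\lambda).$$
We claim that $\sup|z_\lambda|\le C$ and $\|z_\lambda\|_*\le Cw(\lambda)^{-1/2}$. On the torus $z_\lambda=e_\lambda$. In $\mathbb R^d$ we have $g_a\asymp w*N_0$, and $w*N_0$ inherits (4). Hence
$$F_Z(\omega+\Delta_0)\le C\,w*N_0(\omega)\le C\exp(A|\omega-\lambda|^\beta)g_a(\lambda),$$
and the claim follows from Lemma B.1(iii).

Take $\tau=tw(\lambda)$ and $X=X_\tau$. Lemma C.2 with $\eta=0$ gives $L_X(u_\lambda)/g_a(\lambda)=\xi+o_P(1)$, where $E|\xi|^2$ is bounded and
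$$|E\xi-1|=|\langle(I-W_\tau)u_\lambda,z_\lambda\rangle_2|\le C\|Ku_\lambda\|_2/\tau\le C/t .$$
On the other hand, Lemmas A.1 and C.1, (C.4) and bounded convergence give
$$EM_X(u_\lambda)\le\int\min\{f_a(\lambda+\eta),\tau\}N(d\eta)\le(m+o(1))f_a(\lambda).$$
Let $\epsilon>0$. By optimality, the inequality
$$\operatorname{Re}\xi\le(1+\epsilon)M_X(u_\lambda)/g_a(\lambda)+\epsilon$$
holds with probability tending to one. The exceptional event contributes $o(1)$ to $E\xi$, because $E|\xi|^2$ is bounded. Taking expectations, we obtain
$$1-C/t-\epsilon\le(1+\epsilon)\,m\liminf f_a(\lambda)/g_a(\lambda).$$
Let $t\to\infty$ and $\epsilon\to0$ to obtain (C.6).

*Step 3: conclusion.* In the periodic case $f_a=f$ and $g_a(\lambda)=F_Z(\{\lambda\})$. So (C.4), (C.6) and Lemma B.3(i) give (c).

In the Euclidean case take any sequence with $|\lambda_n|\to\infty$. By Step 2, $F_Z(\omega+\Delta_0)\le Cg_a(\omega)\le Cw(\omega)$. Thus the measures $F(\lambda_n+\cdot)/w(\lambda_n)$ and $F_Z(\lambda_n+\cdot)/w(\lambda_n)$ give mass at most $C\exp(A|\eta|^\beta)$ to $\eta+\Delta_0$. Along a subsequence they converge vaguely to measures $P$ and $Q$. For every test function $a$, the integrals of $|\hat a(\cdot-\eta)|^2$ converge as well.

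By (C.3) and (C.4), $\int|\hat a(\omega-\eta)|^2P(d\omega)$ is positive and does not depend on $\eta$. Replace $a$ by $l^{-d/2}a(\cdot/l)$ and let $l\to\infty$. The functions $(2\pi)^{-d}l^d|\hat a(l\,\cdot)|^2$ form an approximate identity whose tails decay faster than the mass of $P$ grows. Hence $P$ is a positive multiple of Lebesgue measure. Since every sequence $\lambda_n$ has such a subsequence, $F$ is long-tailed.

Lemma B.3(i) now gives $Q\ge mP$. By (C.6), $\int|\hat a(\omega-\eta)|^2(Q-mP)(d\omega)\le0$ for every $\eta$. Therefore $Q=mP$, and $F_Z$ has tail constant $m$. By Lemma B.3(i), $F$ is subexponential. □

**Proof of Corollary 2**

Let $F_\theta$ be the spectral measure of $C_\theta$, and put $G=F_Z*F_\theta$. By Lemma B.3(ii), $G$ has tail constant $m$. By (B.2),
$$\|\mu\|_G^2=\int\|e_\eta\mu\|^2(N_0*F_\theta)(d\eta)\ge c\|\mu\|^2 . \tag{C.7}$$
Let $\rho_n$ be as in (C.1), and let $\tilde\rho_n$ be the residual of the same target under $G$. Then $\|\tilde\rho_n\|_G^2\le\|\rho_n\|_G^2\to m$.

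The analogue of (A.1) for $G$ shows that the transforms of $\tilde\rho_n$ tend weakly to zero in $L^2(G)$. By (C.7) and Lemma B.1, $\tilde\rho_n$ is escaping. By Lemma B.2, both $\|\tilde\rho_n\|_G^2$ and $\|\tilde\rho_n\|_{F_Z}^2$ equal $m\|\tilde\rho_n\|^2+o(1)$. Since $\|\tilde\rho_n\|\ge1$, both tend to $m$. They are the presumed and the true MSE, so (C.1) completes the proof. □

## Appendix D: Proofs of Theorems 3 and 4

By stationarity we may take $s_0=0$.

**Proof of Theorem 3**

Let $D$ be the closure of $\{s_i\}$, so that $h(X_n)\to0$ and $0<\sigma_n\to0$. By Lemma A.1,
$$M_{X_n}(\delta_0)=\sum_ja_j\{1-(1-\sigma_n^2)^j\}\sim m\sigma_n^2 .$$

Suppose that (2) holds. Let $\chi$ be a test function supported in $\{|s|\le\delta\}$ with $\chi(0)=1$. By Lemma B.1, $\chi$ and $1$ belong to $\mathcal H$. Lemma A.2 gives
$$\|\chi\,r^Z_{X_n}\delta_0-r_{X_n}\delta_0\|=o(\sigma_n).$$
The measure $\chi\,r^Z_{X_n}\delta_0$ is the error of a linear predictor which uses only sites within distance $\delta$. Hence $\sigma_n\le\sigma_{n,\delta}\le(1+o(1))\sigma_n$.

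Conversely suppose that screening holds. The sequence $\rho_n=r_{X_n}\delta_0/\sigma_n$ is escaping. Let $\rho_{n,\delta}$ be the residual based on the sites within distance $\delta$, also divided by $\sigma_n$. By orthogonality,
$$\|\rho_{n,\delta}-\rho_n\|^2=\sigma_{n,\delta}^2/\sigma_n^2-1\to0 .$$

Fix $\eta$. Choose a smooth compactly supported $b$ with $b=e_\eta-1$ on $\{|s|\le\delta\}$ and $\sup|b|\le2\delta|\eta|$. The mean value theorem gives, for some $p$,
$$|w(\lambda+\omega)^{1/2}-w(\lambda)^{1/2}|\le C(1+|\omega|)^p(1+|\lambda|)^{-1}w(\lambda)^{1/2}.$$
Since $\widehat{b\rho}=(2\pi)^{-d}\hat b*\hat\rho$, Plancherel's theorem, Young's inequality and (5) imply
$$\|b\rho\|\le C\sup|b|\,\|\rho\|+C_b\Big\{\int\frac{|\hat\rho|^2w}{(1+|\lambda|)^2}d\lambda\Big\}^{1/2},$$
where $C$ does not depend on $b$. The last integral tends to zero for $\rho=\rho_n$. Multiplication by $b$ and by $e_\eta$ is bounded, and $(e_\eta-1-b)\rho_{n,\delta}=0$. Hence $\|(e_\eta-1-b)\rho_n\|\to0$, and
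$$\limsup_n\|(e_\eta-1)\rho_n\|\le2C\delta|\eta| .$$
Since $\delta$ is arbitrary,
$$\|e_\eta\rho_n\|\to1\quad\text{for every }\eta. \tag{D.1}$$

Let $G_{j,B}$ be the sum of the terms of $(F_B+F^B)^{*j}$ with at least two factors $F^B$. Then $F^{*j}\le jF*F_B^{*(j-1)}+G_{j,B}$.

If a sum of $j$ independent variables with law $F$ lies in $\lambda+\Delta_0$, its largest summand has norm at least $(|\lambda|-\sqrt d)/j$. Given the other summands, it also lies in a fixed unit cube. Since $\bar f\le Cw$, these two conditions have conditional probability at most $Cj^{2\nu+d}w(\lambda)$. For $G_{j,B}$, one of the other summands must in addition have norm greater than $B$. Summing over the index of the largest summand, we obtain
$$F^{*j}(\lambda+\Delta_0)\le Cj^{2\nu+d+1}w(\lambda),\qquad G_{j,B}(\lambda+\Delta_0)\le Cj^{2\nu+d+2}(1-p_B)w(\lambda).$$

By (D.1), (B.2) and Lemma B.1(ii),
$$\limsup_n\|\rho_n\|^2_{F^{*j}}\le j+Cj^{2\nu+d+2}(1-p_B),$$
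and we let $B\to\infty$. Lemma B.1(ii) also gives $\|\rho_n\|^2_{F^{*j}}\le Cj^{2\nu+d+1}$, which allows us to sum over $j$. Therefore
$$\limsup_n L_{X_n}(\delta_0)/\sigma_n^2\le\limsup_n\|\rho_n\|_{F_Z}^2\le m,$$
and (2) follows. □

**Proof of Theorem 4**

Suppose that the ratio tends to one. Fix $j\ge2$ with $a_j>0$, and put $\psi=C_Y^{j-2}\,\partial_1C_Y$. This is a product of $j-1$ elements of $\mathcal H$. It satisfies $\psi(0)=0$ and $\partial_1\psi(0)=-c$, where $c=\int\lambda_1^2dF>0$.

Write $\sigma_X=\|r_X\delta_0\|$, so that $M_X(\delta_0)\le m\sigma_X^2$. Let $\epsilon>0$. Since $\psi\delta_0=0$, Lemma A.2 provides a design $X_0\not\ni0$ such that
$$L_X(\delta_0)\le2m\sigma_X^2,\qquad\|\psi\,r_X^Z\delta_0\|\le\epsilon\sigma_X\qquad\text{for all }X\supset X_0\text{ with }0\notin X. \tag{D.2}$$

Let $\mathcal P_n$ be the span of $\{\hat\delta_s:s\in X_0\}$ and $\{\lambda_1^i:0\le i<n\}$. Let $d_n$ be the distance in $L^2(F)$ from $\lambda_1^n$ to $\mathcal P_n$. The measures $F$ and $F^{*j}$ have densities and finite moments. Hence these exponentials and monomials are linearly independent in both $L^2$ spaces, and $d_n>0$.

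Fix $n\ge1$. Let $X$ consist of $X_0$ and the points $t,2t,\dots,nt$ on the first axis, and let $t\to0$. As a basis of the measures on $X$, take the atoms on $X_0$ and difference quotients of orders $0,\dots,n-1$ at the added points. Modulo measures on $X$, $t^{-n}\delta_0$ is, up to sign, a difference quotient of order $n$.

The transform of a difference quotient of order $l$ converges to $(-i\lambda_1)^l$ in $L^2(F)$ and in $L^2(F^{*j})$. The limiting Gram matrices are nonsingular. Therefore $t^{-n}\sigma_X\to d_n$.

By the first inequality in (D.2), $\|t^{-n}r_X^Z\delta_0\|_{F^{*j}}$ is bounded. So the coefficients of $t^{-n}r_X^Z\delta_0$ with respect to these atoms and difference quotients are bounded. Along a subsequence it converges, as a functional on smooth functions, to
$$\varphi\mapsto\pm\partial_1^n\varphi(0)+\sum_{l<n}c_l\,\partial_1^l\varphi(0)+\sum_{s\in X_0}c_s\varphi(s).$$
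By Leibniz's rule and $\psi(0)=0$, the transform of $t^{-n}\psi\,r_X^Z\delta_0$ converges pointwise to $\pm nc(-i\lambda_1)^{n-1}$ plus an element of $\mathcal P_{n-1}$. Fatou's lemma and the second inequality in (D.2) give $nc\,d_{n-1}\le\epsilon d_n$.

This holds for every $n\ge1$ with the same $X_0$. Hence
$$\Big(\int\lambda_1^{2n}dF\Big)^{1/2}\ge d_n\ge d_0\,n!\,(c/\epsilon)^n .$$
The exponential moment bounds the left side by $C\,n!\,(2/\gamma)^n$. For $\epsilon<c\gamma/2$ this is a contradiction. □
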